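# A Short Proof that Parametric Regret Is NP-Hard in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Markov decision processes with known dynamics and a reward vector that is only known to lie in a polytope. Xu and Mannor proved that evaluating the maximum regret of a strategy is NP-complete, and stated that finding a minimax regret strategy is NP-hard. We derive both hardness results from one elementary identity. To each graph we attach a process whose state never changes, and in which the maximum regret of a strategy is its $\ell_1$ distance to the farthest independent set. Hardness of evaluation is the value of this identity at the origin. Hardness of finding an optimal strategy takes one more vertex and the triangle inequality. Membership in NP is verified by Gaussian elimination.**

## I. Introduction

When the rewards of a Markov Decision Process (MDP, cf. [2]) are uncertain, a strategy can be judged by how much it loses against a competitor who knows them. Xu and Mannor [1] call this loss the *parametric regret*. Their main theorem [1, Theorem 3.1] says that evaluating the worst-case regret of a given strategy over a polytope of rewards is NP-complete. Their abstract also states that computing a strategy of least worst-case regret is NP-hard.

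The proof in [1] has two parts. Membership in NP rests on the fact that nonconvex quadratic programming is in NP, a theorem of Vavasis [3]. Hardness comes from 0–1 integer feasibility. The two rewards at each state are coupled so as to detect integrality, and a reference action of constant reward is added for comparison. That reduction is already short, but it concerns one fixed strategy, and hardness of evaluation need not carry over to optimization. Chassein and Goerigk [4] give a regret problem in which the first task is NP-complete and the second is easy.

We keep the idea of [1] of using two-action states and placing the combinatorics in the reward polytope. We drop the reference action and the integrality test, because only the signs of the rewards matter. For a one-step horizon, the entire reduction is as follows.

> Draw a uniformly random vertex $v$ of a graph $(V,E)$. The decision maker accepts a reward $y_v\in[-1,1]$ or declines it, knowing that $y_u+y_v\le 0$ on every edge. Always declining has regret $\frac1{|V|}\sum_v\max(y_v,0)$. The vertices with $y_v>0$ form an independent set, and any independent set can be given reward $1$ by giving $-1$ to the other vertices. So the maximum regret is the independence number divided by $|V|$.

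The paper is organized around this observation.

- In Section II we compute the maximum regret of every strategy in this process, for every horizon and discount factor.
- In Section III-A we prove the NP-completeness theorem of [1], without the theory of quadratic programming.
- In Section III-B we show that finding a minimax regret strategy is NP-hard, even if its regret need not be reported.

Several ingredients are known. Up to an affine change of variables, our polytope is the edge relaxation of the independent set problem [5], and taking the positive coordinates is its usual threshold rounding. Studying the regret of the zero solution among unconstrained binary choices appears in [4], for ellipsoidal uncertainty. Related hardness results concern $\ell_1$ norm maximization over polytopes [6], regret in linear programs with interval costs [7], and regret in combinatorial problems with convex uncertainty [8]. The recent reductions for minimax regret in MDPs in [9], [10] use uncertain transitions, which the present model excludes. None of these hardness results is used below.

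The work closest to Section III-B is that of Kasperski and Zieliński [11, Section 2]. They point out the same gap between evaluation and optimization in [7], and close it with one extra coordinate whose optimal value reveals the size of a maximum cut. Our extra vertex is the same balancing device, with the same balancing value. Their feasible set is a polytope built for the reduction, and their analysis uses a symmetrization and two convexity arguments. Here the feasible set is a cube of MDP strategies, and one triangle inequality suffices.

### A. Preliminaries and Notations

We use the model of [1]. An uncertain MDP (*uMDP*) has finite state and action sets $S$ and $A$, known transition probabilities $p(s'|s,a)$, and a known initial distribution $\boldsymbol\alpha$. Its horizon is $T\in\{1,2,\dots,\infty\}$ and its discount factor is $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. The reward vector lies in a nonempty bounded polytope
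$$\mathcal R=\{\mathbf r\in\mathbb R^{S\times A}: C\mathbf r\le \mathbf d\}$$
given by $n$ inequalities. We write $\tau\triangleq\sum_{i=1}^T\gamma^{i-1}$.

Strategies may be randomized and history dependent. The *state-action frequencies* and the *performance* of a strategy $\pi$ are
$$x^\pi(s,a)\triangleq\sum_{i=1}^T\gamma^{i-1}\Pr\nolimits_\pi(s_i=s,\ a_i=a),\qquad P(\pi,\mathbf r)\triangleq\mathbf r^\top\mathbf x^\pi .$$
Its *maximum regret* is
$$R(\pi)\triangleq\max_{\mathbf r\in\mathcal R}\ \max_{\sigma}\ \{P(\sigma,\mathbf r)-P(\pi,\mathbf r)\},$$
where $\sigma$ ranges over all strategies. A *MiniMax Regret* (MMR) strategy is a minimizer of $R$.

In complexity statements all data are rational, and a finite horizon is written in unary. A strategy is presented as a table of action probabilities, indexed by the state and, if $T$ is finite, possibly by the time. From such a table, $\mathbf x^\pi$ can be computed in polynomial time. For finite $T$ one uses forward recursion. For $T=\infty$ one has $x^\pi(s,a)=u(s)\pi(a|s)$, where $\mathbf u$ is the unique solution of $\mathbf u=\boldsymbol\alpha+\gamma Q_\pi^\top\mathbf u$ and $Q_\pi$ is the transition matrix under $\pi$. Our proofs apply equally to an arbitrary strategy presented by $\mathbf x^\pi$ itself.

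A set of vertices of a graph $G$ is *independent* if it contains no edge; this includes the empty set. We write $\iota(G)$ for the largest size of an independent set, and $\mathbf 1_I$ for the indicator vector of a set $I$. The two theorems rely only on the following textbook facts.

- **(F1)** For each $\mathbf r$, some deterministic strategy maximizes $P(\cdot,\mathbf r)$. It can be taken stationary if $T=\infty$, and dependent only on state and time if $T<\infty$ [2, Chapters 4 and 6].
- **(F2)** A linear function on a nonempty bounded polytope in $\mathbb R^N$ is maximized at a vertex. Each vertex is the unique solution of some $N$ of the defining inequalities taken as equations. Gaussian elimination solves rational linear systems in polynomial time [12, Chapters 3 and 8].
- **(F3)** Given $G$ and $k$, deciding whether $\iota(G)\ge k$ is NP-complete. This is the clique problem of [13] in the complement graph.

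## II. Maximum Regret in Graph MDPs

This section defines the instances and shows that their maximum regret is a distance.

**Definition 2.1:** Let $G=(V,E)$ be a graph and $\boldsymbol\alpha$ a strictly positive distribution on $V$. The uMDP $M(G,\boldsymbol\alpha)$ has states $V$, actions $\{0,1\}$ and initial distribution $\boldsymbol\alpha$. Both actions leave the state unchanged. The rewards are $r(v,0)=0$ and $r(v,1)=y_v$, subject to
$$-1\le y_v\le 1\quad(v\in V),\qquad y_u+y_v\le 0\quad(uv\in E).\tag{1}$$

Since the state never changes, $x^\pi(v,0)+x^\pi(v,1)=\tau\alpha(v)$. Define the *profile* $\mathbf z\in[0,1]^V$ of $\pi$ by $z_v\triangleq x^\pi(v,1)/(\tau\alpha(v))$. Then
$$P(\pi,\mathbf r)=\tau\sum_{v\in V}\alpha(v)\,y_vz_v.\tag{2}$$
Every $\mathbf z\in[0,1]^V$ is the profile of a stationary strategy, namely $\pi(1|v)=z_v$.

**Lemma 2.2:** In $M(G,\boldsymbol\alpha)$, a strategy $\pi$ with profile $\mathbf z$ satisfies
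$$R(\pi)=\tau\max_{I\text{ independent}}\ \sum_{v\in V}\alpha(v)\,\big|\mathbf 1_I(v)-z_v\big|.$$

*Proof:* Fix $\mathbf y$ satisfying (1) and let $I=\{v:y_v>0\}$. The edge constraints make $I$ independent. By (2), the best profile for $\mathbf y$ is $\mathbf 1_I$. As $|y_v|\le1$, the regret of $\pi$ under $\mathbf y$ is
$$\tau\sum_v\alpha(v)\,y_v\big(\mathbf 1_I(v)-z_v\big)\ \le\ \tau\sum_v\alpha(v)\,\big|\mathbf 1_I(v)-z_v\big|.\tag{3}$$
Conversely, for any independent $I$, the vector equal to $1$ on $I$ and $-1$ elsewhere satisfies (1) and gives equality in (3). ∎

## III. Computational Complexity

We now apply Lemma 2.2 twice, first to evaluation and then to optimization.

### A. Evaluating the maximum regret

**Theorem 3.1** (Xu and Mannor [1])**:** Given a uMDP whose reward polytope is described by $n$ linear inequalities, a strategy $\pi$ and a rational $\theta$, it is NP-complete to decide whether $R(\pi)\ge\theta$.

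*Proof:* *Membership.* Take a pair $(\sigma,\mathbf r)$ attaining $R(\pi)$. By (F1) we may take $\sigma$ to be a deterministic table. With $\sigma$ fixed, (F2) lets us take $\mathbf r$ to be a vertex of $\mathcal R$. The certificate consists of $\sigma$ and a list of $|S||A|$ inequalities that determine $\mathbf r$. The verifier computes $\mathbf r$, $\mathbf x^\sigma$ and $\mathbf x^\pi$ in polynomial time, and accepts if
$$C\mathbf r\le\mathbf d\qquad\text{and}\qquad\mathbf r^\top(\mathbf x^\sigma-\mathbf x^\pi)\ge\theta .$$
If $R(\pi)\ge\theta$, the certificate just described is accepted. Any accepted certificate shows that $R(\pi)\ge\theta$.

*Hardness.* Given a graph $G$ with $m\ge1$ vertices, form $M(G,\boldsymbol\alpha)$ with $\boldsymbol\alpha$ uniform, and let $\pi_0$ always play action $0$. Its profile is $\mathbf 0$, so Lemma 2.2 gives
$$R(\pi_0)=\tau\,\iota(G)/m.\tag{4}$$
Thus $\iota(G)\ge k$ if and only if $R(\pi_0)\ge\tau k/m$, and (F3) completes the proof. ∎

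The reduction works for every fixed horizon and rational discount factor. It uses $m$ states, two actions, and $n=4m+|E|$ inequalities with coefficients in $\{0,\pm1\}$, so the hardness holds in the strong sense.

Equation (4) also preserves approximation ratios. Zuckerman [14] proved that, for every $\epsilon>0$, approximating $\iota(G)$ within a factor $m^{1-\epsilon}$ is NP-hard. Hence so is approximating the maximum regret within a factor $|S|^{1-\epsilon}$.

### B. Finding an MMR strategy

By Lemma 2.2, the profile of an MMR strategy is the center of a smallest weighted $\ell_1$ ball containing all the vectors $\mathbf 1_I$. We add one distant point that is forced onto the boundary of this ball. The radius can then be read off from any center.

**Theorem 3.2:** For every fixed horizon and rational discount factor, finding an MMR strategy is NP-hard. So is computing $\min_\pi R(\pi)$.

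*Proof:* Let $G=(V,E)$ have $m\ge1$ vertices, and put $k=\iota(G)$ and $\rho=(m+k)/2$. Form $G'$ by adding a vertex $b$ adjacent to all of $V$. The independent sets of $G'$ are $\{b\}$ and those of $G$. Consider $M(G',\boldsymbol\alpha)$ with $\alpha(b)=1/2$ and $\alpha(v)=1/(2m)$ for $v\in V$. Lemma 2.2 reads
$$R(\pi)=\frac{\tau}{2m}\ \max_{I\text{ independent in }G'}\|\mathbf z-\mathbf 1_I\|,\qquad\text{where }\ \|\mathbf w\|\triangleq m|w_b|+\sum_{v\in V}|w_v|.$$

Consider the profile that equals $(m-k)/(2m)$ at $b$ and $0$ on $V$. Its distance from $\mathbf 1_{\{b\}}$ is $\rho$. Its distance from $\mathbf 1_I$ is $(m-k)/2+|I|\le\rho$ for each independent $I\subseteq V$. Therefore the profile $\mathbf z^*$ of any MMR strategy is within $\rho$ of $\mathbf 1_I$ for every independent set $I$ of $G'$.

Let $J$ be a maximum independent set of $G$. Then
$$2\rho=\|\mathbf 1_{\{b\}}-\mathbf 1_J\|\le\|\mathbf z^*-\mathbf 1_{\{b\}}\|+\|\mathbf z^*-\mathbf 1_J\|.\tag{5}$$
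Both terms on the right are at most $\rho$, so both equal $\rho$. It follows that
$$\iota(G)=2\,\|\mathbf z^*-\mathbf 1_{\{b\}}\|-m\qquad\text{and}\qquad\min_\pi R(\pi)=\frac{\tau\,(m+\iota(G))}{4m}.\tag{6}$$
Hence $\iota(G)$ can be computed in polynomial time from any MMR strategy, or from the optimal value. By (F3), both tasks are NP-hard. ∎

The argument does not depend on exact optimality. Suppose that $R(\pi)$ exceeds the minimum by less than $\tau/(8m)$, and use the profile of $\pi$ in place of $\mathbf z^*$. Both terms on the right of (5) are then below $\rho+1/4$, so each is above $\rho-1/4$. Rounding the first formula of (6) to the nearest integer still gives $\iota(G)$.

## IV. Conclusion

We attached to each graph an uncertain MDP with two actions and no movement between states, and showed that its maximum regret is the weighted $\ell_1$ distance to the farthest independent set. Evaluating this distance at the origin proves the hardness in Xu and Mannor's theorem, and a deterministic strategy together with a vertex of the reward polytope gives membership in NP. With one added vertex, the same identity shows that every minimax regret strategy reveals the independence number. Both problems are therefore hard even when the dynamics are trivial and each constraint involves at most two rewards.
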